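# Acceleration and Oracle Complexity in Riemannian Projection-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen proved that Riemannian Frank–Wolfe converges at the rate $O(T^{-p/(p-1)})$ on double-geodesically $p$-uniformly convex sets under a quadratic error bound, and asked which rates are unavoidable for general projection-free methods. We improve the exponent for every $p\ge2$ and on every complete manifold, using the same oracles. The new rate is $O(T^{-(p+2)/(p-1)})$ for $2\le p\le3$ and $O(T^{-5p/(5p-9)})$ for $p\ge3$, with dimension-free constants. In constant curvature we determine the deterministic oracle complexity for all $p\ge2$. It is $\Theta(T^{-(p+2)/(p-1)})$ in hyperbolic space and $\Theta(T^{-4})$ on the sphere. For $p>2$, the spherical rate is faster than any rate attainable in Euclidean space, so ambient curvature can change the optimal exponent.

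## 1. Introduction

A projection-free method sees its feasible set only through linear optimization. On a manifold, it chooses a feasible point $x$ and a tangent vector $w$, and receives a maximizer of $\langle w,\operatorname{Log}_xv\rangle$ over feasible $v$. The number of such calls needed depends on the shape of the set and on the ambient space.

Nguyen [1] studies this dependence on a class $\operatorname{DGUC}_p(\alpha)$ of uniformly convex sets. For a smooth geodesically convex objective with a quadratic error bound, the main theorem of [1] gives
$$
f(x_T)-f^\star=O\bigl(T^{-p/(p-1)}\bigr)
$$
for Riemannian Frank–Wolfe with short steps. The exponent is shown there to be sharp for that step rule when $p>3$. The oracle complexity of the class is left open.

In Euclidean space, Pokutta [8] recently identified the optimal exponent for strongly convex objectives as $(p+2)/(p-1)$. His method accelerates on the support function of the set, whose gradient is Hölder continuous. This argument does not transfer directly. The Riemannian oracle at $x$ evaluates the support function of $\operatorname{Log}_x\mathcal C$, a set that varies with $x$ and need not be convex. The support function can therefore have kinks, and averages taken in the tangent space can be infeasible.

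We address both difficulties with the functions
$$
v\longmapsto\langle w,\operatorname{Log}_xv\rangle-\tfrac1q\,d(x,v)^q .
$$
They are affine in $w$. At a suitable length scale they are also geodesically concave in $v$ whenever $2\le q\le3$. We accelerate in $w$ and follow the maximizer in $v$ by Frank–Wolfe steps. The resulting exponents are as follows.

| Ambient space | Range | Exponent in [1] | Exponent here | Optimality |
|---|---|---|---|---|
| Any manifold | $2\le p\le3$ | $\frac p{p-1}$ | $\frac{p+2}{p-1}$ | optimal over all manifolds |
| Any manifold | $p>3$ | $\frac p{p-1}$ | $\frac{5p}{5p-9}$ | open |
| Hyperbolic space | $p\ge2$ | $\frac p{p-1}$ | $\frac{p+2}{p-1}$ | optimal |
| Sphere | $p\ge2$ | $\frac p{p-1}$ | $4$ | optimal |

**Contributions.**

1. We improve the exponent of [1] on every manifold and for every $p\ge2$ (Theorem 5.2). Only $O(\log T)$ of the $T$ calls are gradient evaluations.
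2. We obtain the exponent $(p+2)/(p-1)$ for all $p$ in hyperbolic space (Theorem 5.4). On the sphere we obtain the exponent $4$, even for sets that are not uniformly convex, provided an inscribed ball is known (Theorem 5.6).
3. We prove matching lower bounds in both spaces for all deterministic methods (Theorem 6.4).

**Related work and positioning.** Three lines of work are relevant.

*Frank–Wolfe on curved sets.* Fast Euclidean rates on strongly and uniformly convex sets are due to Garber and Hazan [4] and Kerdreux et al. [5]. Lower bounds for the standard step rules appear in [6]. The Riemannian method is due to Weber and Sra [2]. Scieur et al. [3] introduced strongly convex sets on manifolds, and [1] derives scaling inequalities from power-type moduli.

*Euclidean oracle complexity.* The closest results are those of Pokutta [8] and of Grimmer and Liu [7], who treat $p=2$ with isotropic quadratic objectives. Accelerating a dual subproblem through the linear oracle is their idea. The weighted $\ell_1$ core of our hard sets is adapted from [7], and [8] gives a different way to enlarge it to a fixed diameter. Their lower bounds concern linear functionals, whereas the Riemannian oracle optimizes nonlinear ones. The spherical rate shows that this difference matters.

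*Acceleration and normal coordinates.* Our dual iteration follows the pattern of Nesterov's universal and inexact proximal-point methods [9, 10]. Frank–Wolfe is used as an inner solver in conditional gradient sliding [11]. Second-order estimates for the exponential map were developed in [12, 13], and projective charts were used for acceleration in constant curvature in [14].

Section 2 fixes the setting. Section 3 constructs the concave functions, and Section 4 uses them to find descent directions. Section 5 derives the rates, Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. Preliminaries and problem setting

### 2.1 Feasible sets and ambient geometry

Let $\mathcal M$ be a complete smooth Riemannian manifold. Balls $B(x,r)$ are closed. A set is *convex* if any two of its points $x,y$ are joined by a unique minimizing geodesic $\gamma_{xy}:[0,1]\to\mathcal M$ and this geodesic lies in the set. Throughout, $\mathcal C$ is compact and convex, with diameter $D>0$.

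Following [1], for $p\ge2$ we write $\mathcal C\in\operatorname{DGUC}_p(\alpha)$ if
$$
B\bigl(\gamma_{xy}(t),\ \alpha t(1-t)D^{1-p}d(x,y)^p\bigr)\subseteq\mathcal C
\qquad(x,y\in\mathcal C,\ 0\le t\le1).
\tag{1}
$$
We may assume $\alpha\le1$. Since $d(x,y)\le D$, we have $\operatorname{DGUC}_2(\alpha)\subseteq\operatorname{DGUC}_p(\alpha)$.

Fix $\kappa>0$ such that the injectivity radius is at least $1/\kappa$ on $\mathcal C$, and the curvature tensor satisfies
$$
\|\mathrm{Rm}\|\le\kappa^2,\qquad\|\nabla\mathrm{Rm}\|\le\kappa^3
$$
in operator norm within distance $1/\kappa$ of $\mathcal C$. Such a $\kappa$ always exists by compactness. On the positive-definite cone with the affine-invariant metric, it can be taken to be an absolute constant.

### 2.2 Objectives

The objective $f$ is $C^1$ near $\mathcal C$. Let $X^\star$ be its set of minimizers on $\mathcal C$, and let $h=f-f^\star$. We call $f$ *admissible* if it is geodesically convex on $\mathcal C$ and, for $x,y\in\mathcal C$,
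$$
f(y)\le f(x)+\langle\nabla f(x),\operatorname{Log}_xy\rangle+\tfrac L2d(x,y)^2,
\qquad\|\nabla f(x)\|\le G,
\tag{2}
$$
$$
d(x,X^\star)\le\mu\,h(x)^{1/2}.
\tag{3}
$$
By compactness, some $G$ exists, and an error bound valid near $X^\star$ extends to $\mathcal C$ with a larger $\mu$.

### 2.3 Oracles

Given $x\in\mathcal C$ and $w\in T_x\mathcal M$, the *linear minimization oracle* (LMO) returns an arbitrary maximizer of $\langle w,\operatorname{Log}_x\cdot\rangle$ over $\mathcal C$. This is the oracle of [1], with the same sign convention. A method is given a point $x_0\in\mathcal C$ and bounds on the constants above. A *call* is one use of the LMO or one gradient evaluation.

Changes of coordinates lead to a more general oracle.

**Definition 2.1.** Let $0<\theta\le1$ and $\beta>0$. A *$(\theta,\beta,p)$-oracle* returns, for $x\in\mathcal C$ and $w\in T_x\mathcal M$, a point $u\in\mathcal C$ whose gap $g=\langle w,\operatorname{Log}_xu\rangle$ satisfies
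$$
g\ge\theta\max_{z\in\mathcal C}\langle w,\operatorname{Log}_xz\rangle,
\qquad g\ge\beta\|w\|\,d(x,u)^p .
$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters named in the relevant theorem. They never depend on the dimension.

## 3. Concavity in normal coordinates

### 3.1 Flatness of order $q$

**Definition 3.1.** Let $q\ge2$. The set $\mathcal C$ is *$q$-flat at scale $r_0$* if the following hold for every $x\in\mathcal C$.

- The set $\mathcal C_x=\mathcal C\cap B(x,r_0)$ is convex.
- The map $\operatorname{Log}_x$ is smooth near $\mathcal C_x$, and its differential has singular values in $[\frac12,2]$ on $\mathcal C_x$.
- For every geodesic $\gamma$ in $\mathcal C_x$, the curve $\xi=\operatorname{Log}_x\gamma$ satisfies
$$
\|\ddot\xi\|\le\tfrac18r_0^{1-q}\|\xi\|^{q-2}\|\dot\xi\|^2 .
\tag{4}
$$

A Euclidean convex set is $q$-flat for every $q$ and at every scale. On a general manifold we obtain $q\le3$. The second-order estimate below is of the kind proved in [12, 13], and part (b) is a variant of the scaling inequality of [1].

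**Lemma 3.2.** There is an absolute constant $\varepsilon_0>0$ such that, with $r_0=\varepsilon_0/\kappa$:

(a) $\mathcal C$ is $q$-flat at scale $r_0$ for every $q\in[2,3]$.

(b) If $\mathcal C\in\operatorname{DGUC}_p(\alpha)$, the LMO is a $(1,\beta,p)$-oracle with $\beta=\frac18\alpha D^{1-p}\min\{1,r_0/D\}$.

*Proof.* (a) Rescale so that $\kappa=1$. For $\|\xi\|\le2r_0$ and $\zeta\in T_x\mathcal M$, consider the variation $\operatorname{Exp}_x(t(\xi+s\zeta))$. Let $E$ and $J$ be its derivatives in $t$ and $s$, and let $W=\nabla_sJ$. Primes denote $\nabla_t$, and we evaluate at $s=0$. Then $\|E\|=\|\xi\|$ and
$$
J''+\mathrm{Rm}(J,E)E=0,\qquad J(0)=0,\quad J'(0)=\zeta .
$$
For small $r_0$, Gronwall's inequality gives $\|J\|,\|J'\|\le2\|\zeta\|$ on $[0,1]$ and $\|J(1)\|\ge\frac12\|\zeta\|$. Hence $D\operatorname{Exp}_x$ and its inverse have singular values in $[\frac12,2]$.

Differentiate the Jacobi equation in $s$ and commute derivatives. This expresses $W''+\mathrm{Rm}(W,E)E$ as a fixed finite sum of terms. Each term is $\mathrm{Rm}$ evaluated on $J,J',E$, or $\nabla\mathrm{Rm}$ evaluated on $J,J,E,E$, in some order. Since $W(0)=W'(0)=0$, Gronwall's inequality gives $\|W(1)\|\le C\|\xi\|\|\zeta\|^2$ with $C$ absolute.

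If $s\mapsto\operatorname{Exp}_x\xi(s)$ is a geodesic, then $D\operatorname{Exp}_x[\ddot\xi]+W(1)=0$, where $\zeta=\dot\xi$. For small $r_0$ it follows that
$$
\|\ddot\xi\|\le2C\|\xi\|\|\dot\xi\|^2\le\tfrac18r_0^{-2}\|\xi\|\|\dot\xi\|^2 .
$$
This implies (4) when $\|\xi\|\le r_0$ and $q\le3$. It also shows that $\|\xi\|^2$ is convex along geodesics in $B(x,2r_0)$. A minimizing geodesic between points of $B(x,r_0)$ stays in $B(x,2r_0)$, so $\mathcal C_x$ is convex.

(b) Let $\|w\|=1$ and let $u$ be the answer at $(x,w)$. Put
$$
\tau=\tfrac12\min\{1,r_0/D\},\qquad b=\tfrac\tau2\alpha D^{1-p}d(x,u)^p .
$$
The vector $\zeta=\tau\operatorname{Log}_xu+\frac b2w$ has norm at most $r_0$. Since $\operatorname{Exp}_x$ is $2$-Lipschitz on that ball, $\operatorname{Exp}_x\zeta$ lies within distance $b$ of $\gamma_{xu}(\tau)$. It is feasible by (1). Therefore $g\ge\langle w,\zeta\rangle=\tau g+b/2\ge b/2$. ∎

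### 3.2 Penalized linear functions

Suppose that $\mathcal C$ is $q$-flat at scale $1$, and fix $x\in\mathcal C$. For $v\in\mathcal C_x$ and $w\in T_x\mathcal M$, define
$$
\xi(v)=\operatorname{Log}_xv,\qquad R(\xi)=\tfrac1q\|\xi\|^q,\qquad
\psi_w(v)=\langle w,\xi(v)\rangle-R(\xi(v)).
$$
Let $\sigma(w)=\max_{\mathcal C_x}\psi_w$. Since $\psi_w(x)=0$, we have $\sigma\ge0$.

**Lemma 3.3.** Let $\|w\|\le2$. Then $\psi_w$ is geodesically concave on $\mathcal C_x$. Moreover, along any geodesic $\gamma$ in $\mathcal C_x$, the function $F=\psi_w-R\circ\xi$ satisfies
$$
|(F\circ\gamma)''|\le8q\|\xi\|^{q-2}\|\dot\gamma\|^2 .
\tag{5}
$$

*Proof.* On the unit ball, $\|\nabla R\|\le1$ and $\|\xi\|^{q-2}I\preceq\nabla^2R\preceq(q-1)\|\xi\|^{q-2}I$. By (4),
$$
(\psi_w\circ\gamma)''=\langle w-\nabla R,\ddot\xi\rangle-\nabla^2R[\dot\xi,\dot\xi]
\le(\tfrac38-1)\|\xi\|^{q-2}\|\dot\xi\|^2\le0 .
$$
The same formula with $2R$ in place of $R$, together with $\|\dot\xi\|\le2\|\dot\gamma\|$, gives (5). ∎

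The *iterated mean* of $v_1,\dots,v_t\in\mathcal C_x$ with positive weights $a_s$ is the point $\bar v_t$ defined by
$$
\bar v_1=v_1,\qquad\bar v_s=\gamma_{\bar v_{s-1}v_s}(a_s/A_s),\qquad A_s=a_1+\dots+a_s .
$$
It lies in $\mathcal C_x$. By Lemma 3.3 and induction,
$$
A_t\psi_w(\bar v_t)\ge\sum_{s\le t}a_s\psi_w(v_s)\qquad(\|w\|\le2).
\tag{6}
$$

## 4. From scaling to accelerated direction search

A Frank–Wolfe step is slow when the oracle answer is far away compared with its gap. This section finds a feasible point whose ratio of gap to distance is comparable to that of an unknown nearby point. For $2\le q\le p$, define $\chi=\chi(p,q)$ by
$$
\frac1\chi=1-\frac{3q}{p(q+2)} .
\tag{7}
$$

**Theorem 4.1 (Direction search).** Let $2\le q\le p$. Suppose that $\mathcal C$ is $q$-flat at scale $1$ and has a $(\theta,\beta,p)$-oracle. Put $c_0=2^{-q}/(40q)$. Let $x\in\mathcal C$, let $c\in T_x\mathcal M$ be a unit vector, and let $\rho,\Delta>0$ satisfy $\rho^2\le c_0^q\Delta$. Assume that some $x^\circ\in\mathcal C$ satisfies
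$$
d(x,x^\circ)\le\rho,\qquad\langle c,\operatorname{Log}_xx^\circ\rangle\ge\Delta .
\tag{8}
$$
Then the procedure below returns $y\in\mathcal C$ with
$$
\langle c,\operatorname{Log}_xy\rangle\ge\delta\,d(x,y)+\frac\Delta4,
\qquad\text{where }\delta=\frac{c_0\Delta}\rho .
\tag{9}
$$
It makes at most $C\rho^{-2/\chi}$ oracle calls, where $C$ depends only on $p,q,\theta,\beta,D$.

### 4.1 The procedure

Condition (8) gives $\Delta\le\rho$. Hence $\rho\le1$, $\delta\le c_0$ and $\rho^q\le c_0^q\Delta$. The last inequality is equivalent to $\Delta^{q-1}\le\delta^q$. Evaluating $\psi_w$ at $x^\circ$ gives
$$
\sigma(w)\ge\Delta/2\qquad\text{whenever }\|w-c\|\le30q\delta .
\tag{10}
$$
Set
$$
m=\bigl\lceil C_0(\Delta/\rho^q)^{2/(q+2)}\bigr\rceil,\qquad
\epsilon=\frac{\delta^2}{4m},\qquad
a_t=\Bigl(\frac{t\,\epsilon^{(q-2)/2}}{2q}\Bigr)^{1/(q-1)},\qquad
\nu=\frac2q-\frac2p,
$$
and $A_t=a_1+\dots+a_t$, with $A_0=0$. The ratios $a_{t+1}/a_t$ decrease and lie in $[1,2]$, and $ta_t/2\le A_t\le ta_t$. Thus $A_m^{q-1}\asymp\delta^{q-2}m^{(q+2)/2}$. Since $\Delta/\rho^q\ge1$, we can fix $C_0=C_0(q)$ so that
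$$
4\delta^2/\Delta\le A_m\lesssim\delta^2/\Delta .
\tag{11}
$$
Also $a_t^q\le A_t\epsilon^{(q-2)/2}/q$. For every vector $\xi$, therefore,
$$
a_t^2\|\xi\|^2\le\bigl(A_tR(\xi)\bigr)^{2/q}\epsilon^{1-2/q}\le A_tR(\xi)+\epsilon .
\tag{12}
$$

The constant $\eta_0>0$ is chosen in Lemma 4.2. Start with $v_0=x$, $w_0=z_0=c$, $P_0=0$ and $S_0=0$. Round $t=1,2,\dots$ has four steps.

1. **Extrapolate.** Put
$$
y_t=\frac{A_{t-1}w_{t-1}+a_tz_{t-1}}{A_t},\qquad F_t=\psi_{y_t}-R\circ\xi .
$$
Let $v=v_{t-1}$ if $F_t(v_{t-1})\ge0$, and $v=x$ otherwise.

2. **Test.** If $v$ satisfies (9), return it. Otherwise put
$$
P=P_{t-1}+a_t\psi_c(v),\qquad S=S_{t-1}+a_t\xi(v).
$$
If $P\ge\delta\|S\|+A_t\Delta/4$, return the iterated mean of $v_1,\dots,v_{t-1},v$ with weights $a_1,\dots,a_t$.

3. **Ascend.** Call the oracle at $(v,\nabla F_t(v))$, obtaining $u$ with gap $g$. If
$$
g>\theta\bigl(\tfrac14\|\xi(v)\|^q+\epsilon/A_t\bigr),
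\tag{13}
$$
replace $v$ by $\gamma_{vu}(\eta_0g^\nu)$ and go back to Step 2.

4. **Close the round.** Put $v_t=v$, $\xi_t=\xi(v)$, $P_t=P$, $S_t=S$, and
$$
z_t=c-S_t,\qquad w_t=y_t-\nabla R(\xi_t).
$$

Any returned point satisfies (9). Indeed, for a returned mean $y$, choose $w$ with $\|w-c\|\le\delta$ and $\langle w-c,\xi(y)\rangle=-\delta\|\xi(y)\|$. By (6),
$$
\langle c,\xi(y)\rangle-\delta\|\xi(y)\|\ge\psi_w(y)\ge\frac{P-\delta\|S\|}{A_t}\ge\frac\Delta4 .
$$
It remains to show that the procedure is well defined and to count its calls.

### 4.2 A single round

**Lemma 4.2.** There is $\eta_0>0$, depending only on $p,q,\theta,\beta,D$, with the following property. Suppose that $\|y_t-c\|\le19\delta$. Then all points $v$ of round $t$ lie in $\mathcal C_x$, and each ascent step increases $F_t$ by at least $\frac12\eta_0(\theta\epsilon/A_t)^{1+\nu}$. If the round closes, then $\|w_t-c\|\le30q\delta$ and
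$$
\sigma(w_t)\le\psi_{y_t}(v_t)-\tfrac34\|\xi_t\|^q+\epsilon/A_t .
\tag{14}
$$

*Proof.* We show inductively that $v\in\mathcal C_x$ and $F_t(v)\ge0$. Both hold after Step 1. At an oracle call, $v$ violates (9), so $\xi=\xi(v)$ satisfies
$$
\tfrac2q\|\xi\|^q\le\langle y_t,\xi\rangle\le20\delta\|\xi\|+\Delta/4 .
$$
Thus $\|\xi\|^{q-1}\le20q\delta$ or $\|\xi\|^q\le q\Delta/4$. Since $\Delta^{q-1}\le\delta^q$, in both cases
$$
\|\nabla R(\xi)\|=\|\xi\|^{q-1}\le20q\delta,\qquad\|\xi\|\le\tfrac12 .
\tag{15}
$$
It follows that $\|y_t-2\nabla R(\xi)-c\|\le50q\delta\le\frac12$. The gradient $\nabla F_t(v)=(D\operatorname{Log}_x)_v^*(y_t-2\nabla R(\xi))$ therefore has norm in $[\frac14,3]$. With $s=d(v,u)$, Definition 2.1 gives $\beta s^p/4\le g\le3D$.

Suppose that (13) holds, and put $\eta=\eta_0g^\nu$. Then
$$
\eta s^2\le\eta_0(4/\beta)^{2/p}g^{2/q}.
$$
For small $\eta_0$ we have $\eta\le1$, and the step length satisfies $\eta s\le(\eta s^2)^{1/2}\le\min\{\frac12,g^{1/q}\}$. The step thus stays in $\mathcal C_x$. By (13), $\|\xi\|\lesssim g^{1/q}$ along it. By (5), the increase of $F_t$ is at least
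$$
\eta g-Cg^{1-2/q}\eta^2s^2\ge\eta g(1-C'\eta_0)\ge\tfrac12\eta_0g^{1+\nu}
$$
for small $\eta_0$. Together with (13), this proves the claimed increase and completes the induction.

Suppose now that the round closes. By (15), $\|w_t-c\|\le30q\delta$. The definition of $w_t$ gives $\nabla\psi_{w_t}(v_t)=\nabla F_t(v_t)$. Since $\psi_{w_t}$ is concave and (13) fails,
$$
\sigma(w_t)\le\psi_{w_t}(v_t)+g/\theta\le\psi_{w_t}(v_t)+\tfrac14\|\xi_t\|^q+\epsilon/A_t .
$$
Finally, $\psi_{w_t}(v_t)=\psi_{y_t}(v_t)-\|\xi_t\|^q$. ∎

### 4.3 The energy estimate

Define
$$
V_t=P_t-\tfrac12\|S_t\|^2,\qquad Q_t=\sum_{s\le t}A_s\|\xi_s\|^q .
$$
For the current values $v,P,S$ in Step 2 of round $t$, expanding the square gives
$$
a_t\psi_{z_{t-1}}(v)=\bigl(P-\tfrac12\|S\|^2\bigr)-V_{t-1}+\tfrac12a_t^2\|\xi(v)\|^2 .
\tag{16}
$$

**Lemma 4.3.** Every round that starts has $t\le m$ and $\|y_t-c\|\le19\delta$. Every round that closes satisfies $Q_t\le2\delta^2$ and
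$$
A_t\sigma(w_t)+\tfrac12Q_t\le V_t+2t\epsilon .
\tag{17}
$$

*Proof.* We use induction, starting from $y_1=c$. Suppose that round $t\le m$ closes. Multiply (14) by $A_t$. Since $\psi_w$ is affine in $w$,
$$
A_t\sigma(w_t)\le A_{t-1}\sigma(w_{t-1})+a_t\psi_{z_{t-1}}(v_t)-\tfrac34A_t\|\xi_t\|^q+\epsilon .
$$
By (16) and (12), $a_t\psi_{z_{t-1}}(v_t)\le V_t-V_{t-1}+\frac14A_t\|\xi_t\|^q+\epsilon$. This proves (17).

By (10), $\sigma(w_t)\ge\Delta/2$. The second test failed at $v_t$, so (17) yields
$$
\tfrac12\|S_t\|^2+\tfrac14A_t\Delta+\tfrac12Q_t<\delta\|S_t\|+2t\epsilon .
\tag{18}
$$
As $2t\epsilon\le\delta^2/2$, we obtain $\|S_t\|\le3\delta$, $Q_t\le2\delta^2$ and $A_t<4\delta^2/\Delta$. In particular, $t<m$ by (11).

It remains to bound $w_t-c$. Unrolling the recursion gives
$$
A_t(w_t-c)=-\sum_{s\le t}a_sS_{s-1}-\sum_{s\le t}A_s\nabla R(\xi_s).
$$
Put $r=(Q_t/(tA_t))^{1/q}$. Hölder's inequality gives $\sum_{s\le t}A_s\|\xi_s\|^{q-1}\le tA_tr^{q-1}$, so
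$$
\|w_t-c\|\le3\delta+tr^{q-1}.
$$
For $s\le t$ we have
$$
a_s^q/A_s\le2a_s^{q-1}/s=2a_t^{q-1}/t\le2^qA_t^{q-1}/t^q .
$$
A second use of Hölder's inequality then gives $\|S_t\|\le\sum_{s\le t}a_s\|\xi_s\|\le2A_tr$. Substituting in (18),
$$
\tfrac12tA_tr^q\le2\delta A_tr+2t\epsilon .
$$
Hence $tr^{q-1}\le8\delta$ or $r^q\le8\epsilon/A_t$. In the second case,
$$
(tr^{q-1})^q\le t^q\Bigl(\frac{16\epsilon}{ta_t}\Bigr)^{q-1}=2q\,16^{q-1}\epsilon^{q/2}\le(16\delta)^q .
$$
In both cases $\|w_t-c\|\le19\delta$. Since $\|z_t-c\|\le3\delta$, the bound passes to $y_{t+1}$. ∎

### 4.4 Counting the oracle calls

We bound the ascent steps of all rounds together, which avoids a logarithmic loss.

*Proof of Theorem 4.1.* Consider any oracle call, made at a point $v$ in round $k\le m$. The weighted increase accumulated so far is
$$
\Gamma=\sum_{t<k}A_t\bigl(F_t(v_t)-F_t(v_{t-1})\bigr)+A_k\bigl(F_k(v)-F_k(v_{k-1})\bigr).
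$$
We claim that $\Gamma\lesssim\delta^2$. Since $F_1(v_0)=0$,
$$
\Gamma=A_kF_k(v)+\sum_{t<k}\bigl(A_tF_t(v_t)-A_{t+1}F_{t+1}(v_t)\bigr).
$$
By the definitions of $w_t$ and $y_{t+1}$, and since $a_{t+1}\le2A_t$, the $t$-th summand equals
$$
A_t\|\xi_t\|^q+a_{t+1}R(\xi_t)-a_{t+1}\psi_{z_t}(v_t)
\le2A_t\|\xi_t\|^q-a_{t+1}\psi_{z_t}(v_t).
$$
Let $X_t=a_t\psi_{z_t}(v_t)$. By (16), $X_t=V_t-V_{t-1}-\frac12a_t^2\|\xi_t\|^2$. Using (17), $\sigma\ge0$ and (12),
$$
\sum_{s\le t}X_s\ge\bigl(\tfrac12Q_t-2t\epsilon\bigr)-\bigl(\tfrac14Q_t+t\epsilon\bigr)\ge-3m\epsilon .
$$
The ratios $a_{t+1}/a_t$ are positive, decreasing and at most $2$. Summation by parts therefore gives $\sum_{t<k}(a_{t+1}/a_t)X_t\ge-6m\epsilon$. Thus
$$
\Gamma\le A_kF_k(v)+2Q_{k-1}+6m\epsilon .
$$
For the first term, use (16), (17), (12) and the failure of the second test at $v$:
$$
\begin{aligned}
A_kF_k(v)&\le A_{k-1}\sigma(w_{k-1})+a_k\psi_{z_{k-1}}(v)-A_kR(\xi(v))\\
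&\le P-\tfrac12\|S\|^2+2k\epsilon
\le\tfrac12\delta^2+\tfrac14A_m\Delta+2m\epsilon .
\end{aligned}
$$
The claim follows from (11) and Lemma 4.3.

The reset in Step 1 never decreases $F_t$. By Lemma 4.2, each ascent step contributes at least a constant times $\epsilon(\epsilon/A_m)^\nu$ to $\Gamma$. Since $\epsilon/A_m\asymp\Delta/m$, there are $\lesssim m(m/\Delta)^\nu$ ascent steps. At most $m$ further calls close a round. The procedure therefore stops.

Finally, $m(m/\Delta)^{2/q}\asymp\rho^{-2}$, and $\Delta\le\rho$ gives $\Delta/m\lesssim\rho^{3q/(q+2)}$. The number of calls is thus at most a constant times
$$
m(m/\Delta)^\nu\asymp\rho^{-2}(\Delta/m)^{2/p}\lesssim\rho^{-2+6q/(p(q+2))}=\rho^{-2/\chi}.\qquad∎
$$

## 5. Accelerated projection-free complexity

### 5.1 From direction search to a rate

Convexity and the error bound enter through the following condition, which survives changes of coordinates.

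> **(W)** For every $x\in\mathcal C$ and $0<\rho\le\lambda\sqrt{h(x)}$, there is $x^\circ\in\mathcal C$ with $d(x,x^\circ)\le\rho$ and $\langle-\nabla f(x),\operatorname{Log}_xx^\circ\rangle\ge\rho\sqrt{h(x)}/\mu$.

An admissible objective satisfies (W) with $\lambda=\mu$. To see this, move the fraction $\rho/(\mu\sqrt{h(x)})$ of the way to a nearest minimizer. It also satisfies $h\le GD$.

**Proposition 5.1.** Let $2\le q\le p$. Suppose that $\mathcal C$ is $q$-flat at scale $r_0$ and has a $(\theta,\beta,p)$-oracle. Suppose that $f$ satisfies (2) and (W), and that $h(x_0)\le H_0$. Then there is a deterministic method whose feasible iterate after $T$ calls satisfies
$$
h(x_T)\le CT^{-\chi(p,q)} .
$$
Only $O(\log(T+1))$ of the calls are gradient evaluations. The constants depend only on $p,q,r_0,\theta,\beta,D,L,G,\lambda,\mu,H_0$.

*Proof.* Rescale so that $r_0=1$, and put
$$
\lambda_0=\min\Bigl\{\lambda,\frac{c_0^q}{\mu G}\Bigr\},\qquad
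\vartheta=\min\Bigl\{\frac{\lambda_0}{8\mu},\frac{c_0^2}{2L\mu^2}\Bigr\}.
$$
Phase $j\ge1$ has target $H=2^{-j}H_0$. It repeats the following update $\lceil1/\vartheta\rceil$ times. At the current point $x$, run the direction search with
$$
c=-\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad\rho=\lambda_0\sqrt H,\qquad
\Delta=\frac{\lambda_0H}{\mu\|\nabla f(x)\|}.
$$
These values satisfy $\rho^2\le c_0^q\Delta$. Leave $x$ unchanged if $\nabla f(x)=0$ or $\Delta>\rho$. Do the same if the search would exceed the budget of Theorem 4.1, use a step parameter larger than $1$, or leave $\mathcal C_x$.

Otherwise the search returns $y$, and (9) gives
$$
g:=\langle-\nabla f(x),\operatorname{Log}_xy\rangle\ge\frac{c_0\sqrt H}\mu\,d(x,y)+\frac{\lambda_0H}{4\mu}.
$$
Replace $x$ by $\gamma_{xy}(\eta)$, where $\eta=\min\{1,g/(Ld(x,y)^2)\}$. By (2), $f$ decreases by at least
$$
\min\Bigl\{\frac g2,\frac{g^2}{2Ld(x,y)^2}\Bigr\}\ge\vartheta H .
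$$

Thus $f$ never increases. If $h(x)>H$, then (W) implies (8), so the search succeeds. A phase that starts with $h\le2H$ therefore ends with $h\le H$. It uses $O(1)$ gradients and $O(H^{-1/\chi})$ oracle calls. Summing this geometric series proves the result. ∎

### 5.2 General manifolds

**Theorem 5.2 (Accelerated rate on every manifold).** Let $p\ge2$, let $\mathcal C\in\operatorname{DGUC}_p(\alpha)$, and let $f$ be admissible. There is a deterministic projection-free method whose iterate $x_T\in\mathcal C$ after $T$ calls satisfies
$$
f(x_T)-f^\star\le C\cdot
\begin{cases}
T^{-(p+2)/(p-1)},&2\le p\le3,\\[1mm]
T^{-5p/(5p-9)},&p\ge3 .
\end{cases}
$$
Only $O(\log(T+1))$ of the calls are gradient evaluations. The constants depend only on $p,\alpha,D,\kappa,L,G,\mu$.

*Proof.* By Lemma 3.2, Proposition 5.1 applies with $q=\min\{p,3\}$. By (7), $\chi(p,p)=(p+2)/(p-1)$ and $\chi(p,3)=5p/(5p-9)$. ∎

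Both exponents are strictly larger than $p/(p-1)$.

### 5.3 Euclidean and hyperbolic space

Larger values of $q$ become available when some chart makes $\mathcal C$ a Euclidean convex set.

**Lemma 5.3 (Change of coordinates).** Let $\Psi$ be a chart defined near $\mathcal C$ such that $\Psi(\mathcal C)$ is convex. Suppose that $D\Psi$ has singular values in $[\Lambda^{-1},\Lambda]$ on $\mathcal C$, and that $\|(\Psi\circ\gamma)''\|\le\Lambda\|\dot\gamma\|^2$ along geodesics in $\mathcal C$. If $f$ is admissible, then $\tilde f=f\circ\Psi^{-1}$ satisfies the Euclidean forms of (2) and (W) on $\Psi(\mathcal C)$, with constants depending only on $\Lambda,L,G,\mu$.

*Proof.* Both sets are convex, so $\Psi$ is $\Lambda$-bi-Lipschitz between them. Also $\|\nabla\tilde f\|\le\Lambda G$. Taylor's formula along $\gamma_{xy}$ gives
$$
\bigl|\langle\nabla\tilde f(\Psi x),\Psi y-\Psi x\rangle-\langle\nabla f(x),\operatorname{Log}_xy\rangle\bigr|
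\le\tfrac12\Lambda^2G\,d(x,y)^2 .
$$
This proves (2) with smoothness constant $\Lambda^2(L+\Lambda^2G)$.

Now let $\rho\le\min\{\mu,(\mu\Lambda^2G)^{-1}\}\sqrt{h(x)}$. The point $x^\circ$ given by (W) for $f$ satisfies
$$
\|\Psi x^\circ-\Psi x\|\le\Lambda\rho,\qquad
\langle-\nabla\tilde f(\Psi x),\Psi x^\circ-\Psi x\rangle\ge\frac{\rho\sqrt{h(x)}}{2\mu}.
$$
This is (W) for $\tilde f$ at radius $\Lambda\rho$. ∎

We use the Klein chart in hyperbolic space and normal coordinates on the sphere, each centered at a point of $\mathcal C$. Any geodesic lies, together with the center, in a totally geodesic surface that the chart maps into a plane. Hence $\Lambda$ can be computed in dimension two and depends only on $D$.

**Theorem 5.4.** Let $\mathcal M$ be Euclidean space or hyperbolic space of curvature $-1$. Let $p\ge2$, let $\mathcal C\in\operatorname{DGUC}_p(\alpha)$, and let $f$ be admissible. Then a deterministic projection-free method attains
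$$
f(x_T)-f^\star\le CT^{-(p+2)/(p-1)},
$$
where $C$ depends only on $p,\alpha,D,L,G,\mu$.

*Proof.* Let $\Psi$ be the identity, or the Klein chart centered at $x_0$. It maps geodesics to segments. Thus $\Psi(\mathcal C)$ is convex and, for $b,z\in\mathcal C$,
$$
D\Psi_b\operatorname{Log}_bz=\tau(b,z)(\Psi z-\Psi b),\qquad\Lambda^{-2}\le\tau(b,z)\le\Lambda^2 .
$$
To answer a Euclidean query $(\Psi b,\omega)$, call the LMO at $(b,D\Psi_b^*\omega)$. By the displayed identity and Lemma 3.2(b), this is a $(\Lambda^{-4},\beta\Lambda^{-p-3},p)$-oracle for $\Psi(\mathcal C)$. Apply Lemma 5.3 and Proposition 5.1 with $q=p$. ∎

The Euclidean case recovers the exponent of [8], with the error bound in place of strong convexity.

### 5.4 The sphere

Scieur et al. [3] consider sets whose logarithmic images are strongly convex. On the sphere, the image taken at an interior point always has this property.

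**Lemma 5.5.** Let $\mathcal C$ be a compact convex subset of the unit sphere with $D<\pi/2$, and suppose that $B(o,\varrho)\subseteq\mathcal C$. Then $K=\operatorname{Log}_o\mathcal C$ is convex. The LMO at $o$ provides a $(1,\beta,2)$-oracle for $K$, with $\beta=1/(3\cot\varrho+5)$.

*Proof.* The gnomonic image $\{\xi\tan\|\xi\|/\|\xi\|:\xi\in K\}$ is convex and contains the ball of radius $\tan\varrho$ about $0$. Its gauge $j$ is therefore convex and $\cot\varrho$-Lipschitz. By homogeneity of $j$,
$$
K=\{\xi:\|\xi\|<\pi,\ \phi(\xi)\le0\},\qquad\phi(\xi)=j(\xi)-\|\xi\|\cot\|\xi\| .
$$
All nonconstant coefficients of the even series $-s\cot s=-1+s^2/3+s^4/45+\cdots$ are positive. Hence $\phi-\frac13\|\cdot\|^2$ is convex, and so is $K$.

The LMO at $o$ maximizes any linear function $\langle\omega,\cdot\rangle$ over $K$ exactly. Let $\omega\ne0$ and let $u$ be the maximizer. Since $\phi(0)<0$, we have $\phi(u)=0$, and $\omega$ is a positive multiple of some $n\in\partial\phi(u)$. The slope of $-s\cot s$ is at most $\pi/2$ on $[0,\pi/2]$, so $\|n\|\le\cot\varrho+\pi/2$. For every $b\in K$,
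$$
0\ge\phi(b)\ge\langle n,b-u\rangle+\tfrac13\|b-u\|^2 .
$$
Thus $\langle\omega,u-b\rangle\ge\beta\|\omega\|\|u-b\|^2$. ∎

**Theorem 5.6.** Let $\mathcal C$ be a compact convex subset of the unit sphere with $D<\pi/2$, and let $f$ be admissible. Suppose that a ball $B(o,\varrho)\subseteq\mathcal C$ is known, or that $\mathcal C\in\operatorname{DGUC}_p(\alpha)$. Then a deterministic projection-free method attains
$$
f(x_T)-f^\star\le CT^{-4}.
$$
The constant depends only on $D,L,G,\mu$, and on $\varrho$ or $(p,\alpha)$ respectively.

*Proof.* Given the ball, apply Lemmas 5.3 and 5.5 with $\Psi=\operatorname{Log}_o$. Proposition 5.1 then gives the exponent $\chi(2,2)=4$.

In the second case two calls locate a ball, as in the Euclidean argument of [8, Lemma 2.3]. By (1), $\mathcal C$ contains a ball of radius $\alpha D/4$. Since $\operatorname{Exp}_{x_0}$ is $1$-Lipschitz, so does $\operatorname{Log}_{x_0}\mathcal C$. Query $(x_0,w)$ and $(x_0,-w)$ for any unit $w$. The farther answer $u$ has $d(x_0,u)\ge\alpha D/4$. By (1), we may take $o=\gamma_{x_0u}(\frac12)$ and $\varrho=(\alpha/4)^{p+1}D$. ∎

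## 6. Sharpness on hyperbolic and spherical hard families

Let $\mathfrak P(p,\alpha)$ be the class of instances with $\mathcal C\in\operatorname{DGUC}_p(\alpha)$, $\frac1{100}\le D\le1$, and $f$ admissible with $L=\mu=2$ and $G=1$. Theorems 5.4 and 5.6 hold uniformly on this class, because their methods need only two-sided bounds on $D$.

A method is *valid* if its oracle base points and its output are feasible on every instance of the class. We allow it to know $f$ completely. The lower bounds therefore cover line searches and fully corrective steps.

### 6.1 The oracle in projective coordinates

Let $\varsigma=\pm1$ be the curvature. We use Klein coordinates if $\varsigma=-1$ and gnomonic coordinates if $\varsigma=1$. In this section, norms and inner products are Euclidean. On $\{\|z\|\le\frac12\}\subset\mathbb R^N$, geodesics are segments, and the Riemannian and Euclidean metrics are comparable up to an absolute factor.

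Write $(\operatorname{cs},\operatorname{tn})$ for $(\cosh,\tanh)$ or $(\cos,\tan)$, respectively. The distance $d=d(b,z)$ satisfies
$$
\operatorname{cs}d=\frac{1+\varsigma\langle b,z\rangle}{\sqrt{(1+\varsigma\|b\|^2)(1+\varsigma\|z\|^2)}} .
\tag{19}
$$
The tangent vector $z-b$ at $b$ has Riemannian length $\operatorname{tn}(d)\,(1+\varsigma\langle b,z\rangle)/(1+\varsigma\|b\|^2)$. Consequently, a query $(b,w)$ asks for a maximizer of
$$
\ell_{b,\omega}(z)=\frac d{\operatorname{tn}d}\cdot\frac{\langle\omega,z-b\rangle}{1+\varsigma\langle b,z\rangle},
\tag{20}
$$
where $\omega\in\mathbb R^N$ is determined by $(b,w)$. We identify the query with $(b,\omega)$.

### 6.2 The hard sets

Let $q=p$ in hyperbolic space and $q=2$ on the sphere. For $T\ge1$, put
$$
n=4T,\qquad N=7T,\qquad r^{q-1}=c_1n^{-3/2},
$$
where $c_1=c_1(q)\le8^{1-q}$ is a small constant. Then $r\le\frac18$ and $c_1\le1/(4q)$.

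Fix orthonormal vectors $e_0,e_1\in\mathbb R^N$. Let $U:\mathbb R^n\to e_0^\perp$ be a linear isometric embedding with $U\mathbf 1=\sqrt n\,e_1$. Define
$$
\varphi(z)=\frac1{\sqrt n}\sum_{j=1}^n\Bigl(1+\frac jn\Bigr)\bigl|(U^\top z)_j\bigr|+16\|z-UU^\top z\|+\|z\|^q .
$$
Let $\varphi'\ge\varphi$ be obtained by replacing the weight $1+j/n$ by $16$ for all $j>n/2$. Set
$$
\mathcal S=\{\varphi\le r/\sqrt n\},\qquad\mathcal S'=\{\varphi'\le r/\sqrt n\},
$$
$$
\mathcal V=\{z:\langle e_0,z\rangle+\|z-\langle e_0,z\rangle e_0\|+\|8z\|^q\le0\}.
$$
The feasible sets and the objective are
$$
\mathcal C_U=\mathcal S+\mathcal V,\qquad
\mathcal C'_U=\mathcal S'+\mathcal V\subseteq\mathcal C_U,\qquad
f=\tfrac12d(\cdot,x^\star)^2,\qquad x^\star=\frac r{4\sqrt n}\,e_1 .
$$
The starting point is $x_0=0$. Neither $f$ nor $x_0$ depends on $U$.

**Lemma 6.1.** There is $\alpha=\alpha(q)>0$ such that both instances belong to $\mathfrak P(p,\alpha)$. Moreover, $x^\star\in\mathcal C_U$, while every $z\in\mathcal C'_U$ satisfies $\|z-x^\star\|\ge r/(32\sqrt n)$.

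*Proof.* On $\mathcal S$ we have
$$
\|z\|\le\|U^\top z\|_1+\|z-UU^\top z\|\le r .
\tag{21}
$$
The set $\mathcal V$ lies in the ball of radius $\frac18$ and contains $0$ and $-e_0/64$. Both feasible sets thus lie in the ball of radius $\frac14$ and have Riemannian diameter in $[\frac1{100},1]$.

Clarkson's inequality and convexity give
$$
\|(1-t)a+tb\|^q\le(1-t)\|a\|^q+t\|b\|^q-2^{1-q}t(1-t)\|a-b\|^q .
$$
The functions defining $\mathcal S$, $\mathcal S'$ and $\mathcal V$ inherit this inequality. Their Lipschitz constants on the unit ball are bounded in terms of $q$ alone. So there is $c=c(q)>0$ such that each of these sets contains the ball of radius $ct(1-t)\|a-b\|^q$ about $(1-t)a+tb$ whenever it contains $a$ and $b$. The same holds for the Minkowski sums, with $2^{1-q}c$ in place of $c$.

The two metrics are comparable. Hence so are the products $t(1-t)$ formed from the affine and the constant-speed parameters of a segment. This gives (1) with exponent $q$, and therefore with exponent $p$.

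On the ball of radius $\frac14$, the Riemannian Hessian of $f$ has eigenvalues $1$ and $d/\operatorname{tn}d$, where $d=d(\cdot,x^\star)\le1$. These lie in $[\frac12,2]$. So $f$ is admissible on both sets with the required constants.

Since $U^\top x^\star=\frac r{4n}\mathbf 1$, we have $\varphi(x^\star)\le\frac34r/\sqrt n$, and so $x^\star\in\mathcal C_U$. Finally, let $\zeta=e_0+n^{-1/2}U\mathbf 1_{\{j>n/2\}}$. Then $\langle\zeta,\cdot\rangle\le0$ on $\mathcal V$ and $\langle\zeta,\cdot\rangle\le r/(16\sqrt n)$ on $\mathcal S'$, while $\langle\zeta,x^\star\rangle=r/(8\sqrt n)$. The distance bound follows from $\|\zeta\|\le2$. ∎

### 6.3 Each call reveals at most two directions

For $0\le k\le n/2$, define the hidden subspace
$$
\mathcal H_k=U\bigl\{y\in\mathbb R^n:\ y_1=\dots=y_k=0,\ \textstyle\sum_jy_j=0\bigr\}.
$$
Fix $k\le n/2-2$, and let $\Pi$ be the orthogonal projection onto $\mathcal H_k$.

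**Lemma 6.2 (Compression).** For each $s\in\mathcal S$ there are $\hat s\in\mathcal S'\cap\mathcal H_{k+2}^\perp$ and $M\ge0$ such that
$$
\hat s-s\in\mathcal H_k,\qquad\|\hat s-s\|\le2M,\qquad\|\Pi\hat s\|\ge\|\Pi s\| .
$$
In addition, $\mathcal S$ contains the Euclidean ball of radius $c_2n^{-3/2}M$ about $\hat s$, where $c_2=1/(64+2q)$.

*Proof.* Let $y=U^\top s$, and consider its nonzero entries with index larger than $k$. Add up those with the same sign as the first one, and place their sum at index $k+1$. Place the sum of the others at index $k+2$, and set all later entries to zero. No entry moves to a larger index. Let $\hat y$ be the result, let $M$ be the total absolute value of the entries that move, and put $\hat s=s+U(\hat y-y)$.

The coordinate sum is preserved, so $\hat s-s\in\mathcal H_k$. Clearly $\|\hat s-s\|\le2M$. Merging entries of equal sign does not decrease the Euclidean norm, so $\|\Pi\hat s\|\ge\|\Pi s\|$.

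The weighted sum in $\varphi$ decreases by at least $n^{-3/2}M$. The $\ell_1$ norm is preserved, so $\|\hat s\|\le r$ by (21). Hence the term $\|\cdot\|^q$ increases by at most $2qr^{q-1}M\le\frac12n^{-3/2}M$. Therefore
$$
\varphi(\hat s)\le\varphi(s)-\tfrac12n^{-3/2}M .
$$
The ball inclusion follows because $\varphi$ is $(32+q)$-Lipschitz on the unit ball. Since $\hat y_j=0$ for $j>k+2$, we have $\varphi'(\hat s)=\varphi(\hat s)$ and $\hat s\perp\mathcal H_{k+2}$. ∎

**Lemma 6.3.** Let $c_1$ be small enough. If $b\in\mathcal C_U$ and $b,\omega\perp\mathcal H_k$, then $\ell=\ell_{b,\omega}$ has a maximizer over $\mathcal C_U$ that lies in $\mathcal C'_U\cap\mathcal H_{k+2}^\perp$.

*Proof.* If $\omega=0$, take $0$. Otherwise let $z=s+v$ be a maximizer, with $s\in\mathcal S$ and $v\in\mathcal V$. Then $\ell(z)\ge\ell(b)=0$. Take $\hat s$ and $M$ from Lemma 6.2. We use two facts. The second factor in (20) does not depend on $\Pi z$. The set $\mathcal V$ is invariant under orthogonal transformations of $\mathcal H_k$.

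*Hyperbolic space.* Choose a unit vector $e\in\mathcal H_k\cap\mathcal H_{k+2}^\perp$ with $\Pi\hat s=\|\Pi\hat s\|e$. Put
$$
\hat v=v-\Pi v+\|\Pi v\|e\in\mathcal V,\qquad\hat z=\hat s+\hat v .
$$
Then $\hat z\in\mathcal C'_U\cap\mathcal H_{k+2}^\perp$, $\hat z-z\in\mathcal H_k$, and $\|\Pi\hat z\|\ge\|\Pi z\|$. By (19), $d(b,\hat z)\ge d(b,z)$. Since $d/\tanh d$ is increasing and $\ell(z)\ge0$, we get $\ell(\hat z)\ge\ell(z)$.

*The sphere.* Let $u=\nabla\ell(z)$ be the Euclidean gradient. It is nonzero because $\operatorname{Log}_b$ is a diffeomorphism. By first-order optimality, $s$ and $v$ maximize $\langle u,\cdot\rangle$ over $\mathcal S$ and $\mathcal V$.

For $0\le d\le1$, the quantity $d/\tan d$ is a smooth, positive, increasing function of $\cos d$. Differentiating (19) and (20) therefore gives
$$
\Pi u=-\lambda\,\Pi z,\qquad0\le\lambda\le C\ell(z),
$$
with $C$ absolute. Along the geodesic from $b$ to $z$, the function $\ell$ is linear in arclength and starts at $0$. Hence $\ell(z)\lesssim\|u\|$, and $\lambda\le C'\|u\|$ with $C'$ absolute.

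The maximizer $v$ is unique, because $\mathcal V$ is strictly convex. The invariance of $\mathcal V$ then forces $\Pi v=\lambda'\,\Pi u$ for some $\lambda'\ge0$. Thus
$$
(1+\lambda\lambda')\,\Pi z=\Pi s .
\tag{22}
$$
In particular, $\|\Pi u\|\le C'r\|u\|$. Optimality of $s$ and the ball in Lemma 6.2 now give
$$
0\ge\langle u,\hat s-s\rangle+c_2n^{-3/2}M\|u\|\ge M\|u\|\bigl(c_2n^{-3/2}-2C'r\bigr).
$$
Here $r=c_1n^{-3/2}$, so $M=0$ once $c_1<c_2/(2C')$. Hence $s=\hat s\in\mathcal S'\cap\mathcal H_{k+2}^\perp$. By (22), $z\perp\mathcal H_{k+2}$ as well. ∎

### 6.4 Oracle-level sharpness

The last step is a resisting oracle in the style of Nemirovski and Yudin [15].

**Theorem 6.4.** For every $p\ge2$ there are $\alpha,c>0$ with the following property. Let $T\ge1$, and consider a valid deterministic method that makes at most $T$ LMO calls in dimension $7T$. On some instance of $\mathfrak P(p,\alpha)$, its output $\hat x$ satisfies
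$$
f(\hat x)-f^\star\ge c\cdot
\begin{cases}
T^{-(p+2)/(p-1)}&\text{in hyperbolic space},\\
T^{-4}&\text{on the sphere}.
\end{cases}
$$
Consequently, the dimension-free rates of Theorems 5.4 and 5.6 are optimal in these spaces.

*Proof.* We choose $U$ adaptively. Before call $t$, with $k=2(t-1)$, we maintain two properties.

- All earlier queries $b_i,\omega_i$ and answers $z_i$ are orthogonal to $\mathcal H_k$.
- Each $z_i$ lies in $\mathcal C'_U$ and maximizes $\ell_{b_i,\omega_i}$ over $\mathcal C_U$.

Let $(b,\omega)$ be the next query. Let $E$ be the span of $e_0$, the earlier queries and answers, and $\operatorname{range}(U)\cap\mathcal H_k^\perp$. Then $e_1\in E$, $E\perp\mathcal H_k$, and
$$
\dim E+\dim\mathcal H_k+2\le n+3t\le N .
$$
So there is an orthogonal map $O$ that fixes $E$ pointwise and makes $O\mathcal H_k$ orthogonal to $b$ and $\omega$. Replace $U$ by $OU$. This replaces both feasible sets by their images under $O$. Since $O$ fixes the earlier data, both properties persist.

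The transcript is consistent with $\mathcal C_U$, so validity gives $b\in\mathcal C_U$. Answer with the point given by Lemma 6.3, which applies because $k+2\le2T=n/2$. Both properties then hold before call $t+1$.

The final transcript is consistent with both $\mathcal C_U$ and $\mathcal C'_U$. Validity on the second instance forces $\hat x\in\mathcal C'_U$. On the first instance $f^\star=0$, and Lemma 6.1 gives
$$
f(\hat x)\gtrsim\frac{r^2}n\asymp n^{-1-3/(q-1)}=n^{-(q+2)/(q-1)} .
$$
Recall that $n=4T$, and that $q=p$ in hyperbolic space and $q=2$ on the sphere. ∎

## 7. Discussion and outlook

The exponent $p/(p-1)$ is a limit of the short-step rule, and the same oracles support a faster method on every manifold. In the short-step bound of [1], ambient curvature affects only the constant. For the best method it also affects the exponent: on the same class of sets, this is $(p+2)/(p-1)$ in hyperbolic space and $4$ on the sphere.

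For $p>3$ on general manifolds, the worst-case exponent lies between $5p/(5p-9)$ and $(p+2)/(p-1)$, and we do not determine it. The restriction comes from (4), where curvature generally prevents $q>3$.

Our methods use bounds on the problem constants, whereas short steps need only $L$. We have not addressed parameter-free versions. Finally, Theorem 6.4 concerns deterministic methods with feasible base points, in dimension proportional to $T$. Randomized methods and oracles based outside the feasible set require separate arguments.

## References

1. B. T. Nguyen. Curvature, scaling, and complexity in Riemannian projection-free optimization. arXiv:2610.05272, 2026.
2. M. Weber and S. Sra. Riemannian optimization via Frank–Wolfe methods. *Math. Program.* 199, 2023.
3. D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont and S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583.
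4. D. Garber and E. Hazan. Faster rates for the Frank–Wolfe method over strongly-convex sets. *ICML*, 2015.
5. T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.
6. J. Halbey, C. Roux and S. Pokutta. Curvature-dependent lower bounds for Frank–Wolfe. arXiv:2605.10595, 2026.
7. B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
8. S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
9. Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152, 2015.
10. Yu. Nesterov. Inexact accelerated high-order proximal-point methods. *Math. Program.* 197, 2023.
11. G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.* 26, 2016.
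12. C. Criscitiello and N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252.
13. M. Lezcano-Casado. Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517.
14. D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. *ALT*, 2022.
15. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
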